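# Inference for Twin Communities in the Functional Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study communities with identical connection probabilities, called twins, in the functional stochastic block model. When the nodal curves are Gaussian, neither the network nor the curves alone carry any trace of twins. We show that the two together do. First, if twins have affinely independent slope functions, the model is identifiable unless all groups seen by the network are split in the same way. Second, the penalized variational likelihood then finds the number of communities and estimates every slope at the rate $n^{-\zeta/(2\zeta+1)}$ known for observed labels, where $\zeta$ is the smoothness index. Third, we find the exact asymptotic minimax power for testing whether a community consists of two twins. The separation rate is $n^{-\zeta/(4\zeta+1)}$, the square root of the usual one, and the power reaches one at a finite, explicit multiple of this rate.

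## 1 Introduction

The stochastic block model (SBM) of Holland et al. (1983) tells communities apart through their connection probabilities. If two columns of the block probability matrix coincide, merging the corresponding communities leaves the law of the network unchanged. We call such communities *twins*. Likelihood theory for the SBM excludes them by assumption (Bickel and Chen, 2009; Bickel et al., 2013). Recent guarantees for variational EM (Liu et al., 2026) are governed by a Chernoff information, which is zero for twins.

This exclusion has been kept in regression models with nodal information. Weng and Feng (2022) let the labels follow a multinomial logit model, and suggested merging communities with identical columns. Shang et al. (2024) introduced the functional SBM (fSBM), in which each node carries a curve, and also assumed distinct columns. Another line of work specifies the covariate distribution within each community (Deshpande et al., 2018; Dreveton et al., 2023; Asadi et al., 2026). There, twins can be separated because the covariates form a mixture. The fSBM has no such structure: the law of its curves does not involve the parameters at all.

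We ask whether twins can nevertheless be found in the fSBM. For instance, Shang et al. (2024) fix three communities in the international trade data using criteria based on the network alone. These criteria cannot notice two kinds of economies that trade alike but have different GDP slopes. A possible source of information is that pooling two logit categories produces nonlinear log-odds unless their slopes agree. This fact underlies the pooling test of Cramer and Ridder (1991), which needs the unpooled labels. Motwani et al. (2023) fit pooled logit models to data sets labelled at different resolutions, and identifiability theory for mixtures of experts requires distinct experts (Jiang and Tanner, 1999). We know of no earlier identifiability criterion or minimax theory for twins whose labels are never observed.

We make three contributions. Firstly, we give a necessary and sufficient condition for identifiability when twins have affinely independent slopes. Secondly, we prove that under this condition the variational estimator of Shang et al. (2024) keeps its rate without distinct columns, and that its objective selects the number of communities. Thirdly, we determine the exact asymptotic minimax power for detecting twins when the other regression parameters are unknown.

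Section 2 describes the model, Section 3 formulates the inference problems, and Section 4 constructs the test. The results appear in Section 5, and Section 6 discusses their scope. Complete proofs are in the supplementary material.

## 2 Functional Stochastic Block Model with Twins

Write $[K]=\{0,\ldots,K\}$. Node $i\le n$ has a curve $X_i$ on $[0,1]$ and a community $Z_i\in[K]$, and the pairs $(X_i,Z_i)$ are i.i.d. Let $\eta=(\alpha_a,\beta_a)_{a=1}^K$, with slopes in the Sobolev space $H^m[0,1]$. Put $R_0=0$ and
$$
R_a(\eta)=\alpha_a+\int_0^1X(t)\beta_a(t)\,dt,\qquad
P(Z=a\mid X)=W_a(\eta)=\frac{e^{R_a(\eta)}}{\sum_b e^{R_b(\eta)}}. \tag{2.1}
$$
Given all labels and curves, the edges $A_{ij}$, $i<j$, are independent Bernoulli$(B_{Z_iZ_j})$ variables. We observe the edges and the curves. The true value of $\theta=(B,\eta)$ is $\theta^0$.

To allow twins, let
$$B^0_{ab}=\rho_nS_{g^0(a)g^0(b)},$$
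where $g^0:[K]\to[G]$ is onto and $S$ has distinct columns. We call $Y_i=g^0(Z_i)$ the *group* of node $i$. For any map $g$ from communities to $[G]$, let $P_{\eta,g}$ be the law of $(X,Y)$ given by
$$P_{\eta,g}(y\mid X)=\sum_{a:g(a)=y}W_a(\eta).$$
The law of the data depends on $\eta^0$ only through $P^0=P_{\eta^0,g^0}$.

A permutation $\tau$ of $[K]$ defines $\tau\eta$ by $R_a(\tau\eta)=R_{\tau(a)}(\eta)-R_{\tau(0)}(\eta)$. We call the model *identifiable* if the only pairs $(\eta,g)$ with at most $K+1$ communities and $P_{\eta,g}=P^0$ are the relabellings $(\tau\eta^0,g^0\circ\tau)$. We use
$$
\|\beta\|^2=E\Big(\int X\beta\Big)^2,\qquad \|\eta\|^2=\sum_a(\alpha_a^2+\|\beta_a\|^2),\qquad d(\eta,\eta^0)=\min_\tau\|\eta-\tau\eta^0\|.
$$
The roughness penalty is $J(\beta)=\int|\beta^{(m)}|^2$, summed over components for a vector of slopes.

## 3 Variational Estimation and Testing for Twins

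For a product measure $Q$ on the labels, the objective of Shang et al. (2024) is
$$
L(Q,\theta)=-E_{Z\sim Q}\{\log P_\theta(A,Z\mid X)-\log Q(Z)\}+\frac\lambda2J(\beta).
$$
Let $\widehat L_{K'}$ be its minimum over $Q$, all symmetric $B$, and $\|\eta\|\le M$, in the model with $K'+1$ communities. No equality of columns is imposed. For a fixed $K_{\max}\ge K$, let
$$
\widehat K=\mathop{\rm argmin}_{K'\le K_{\max}}\{\widehat L_{K'}+K'\lambda\log n\},
$$
and let $\widehat\eta^{VAR}$ be the corresponding minimizer.

For testing, start from $G+1\ge2$ communities without twins, with parameter in
$$\mathcal N=\{\eta=(\alpha_y,\beta_y)_{y=1}^G:\|\eta\|^2+J(\beta)\le M^2\}.$$
Split community 1 into twins with parameters
$$(\alpha_1+\log p,\ \beta_1+(1-p)\delta)\quad\text{and}\quad(\alpha_1+\log(1-p),\ \beta_1-p\delta).$$
Every pair of twins can be written in this form. In the law of $Y$, the split adds $\psi_p(\int X\delta)$ to $R_1$, where
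$$\psi_p(x)=\log\{pe^{(1-p)x}+(1-p)e^{-px}\}.$$
We measure the split by $u=\sqrt{p(1-p)}\,\delta$. The law of $(X,Y)$ is denoted by $P_{\eta,p,u}$, or by $P_\eta$ when $u=0$. Fix $p_0\in(0,1/2]$ and $\Lambda>0$, and let
$$\mathcal U(\epsilon)=\{(p,u):p_0\le p\le1-p_0,\ \epsilon\le\|u\|\le M,\ J(u)\le\Lambda\}.$$
With $\eta\in\mathcal N$ unknown, we test
$$H_0:u=0\qquad\text{vs.}\qquad H_1:(p,u)\in\mathcal U(\epsilon_n).$$
The minimax power at level $\bar\alpha\in(0,1)$ is
$$\Pi_n(\eta)=\sup_\phi\ \inf_{(p,u)\in\mathcal U(\epsilon_n)}E_{\eta,p,u}\,\phi(A,X),$$
where $\phi$ ranges over tests of level $\bar\alpha$ on all of $\mathcal N$. In this problem $S$, $\rho_n$ and the law of $X$ are treated as known.

## 4 Testing Algorithm

Let $(\gamma_\nu,\varphi_\nu)$ be the eigenpairs in Assumption 1 below, with $\gamma_\nu\sim c_0\nu^{2\zeta}$, and let $\xi_{i\nu}=\int X_i\varphi_\nu$. Define
$$
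\gamma_*=\frac{(4\zeta+1)\Lambda}{\epsilon_n^2},\qquad k=\Big(\frac{\gamma_*}{c_0}\Big)^{1/(2\zeta)},\qquad k_0=\Big\lceil\frac{k}{\log^4n}\Big\rceil,\qquad I=\{\nu>k_0:\gamma_\nu<\gamma_*\}.
$$
Put $w_\nu=1-\gamma_\nu/\gamma_*$, and let $\mathbf D$ be ${\rm diag}(w_\nu)_{\nu\in I}$ scaled to have Frobenius norm one. Finally, let
$$
\omega(\eta)=E[W_1(1-W_1)],\qquad t_n^2(\eta)=\frac{4\zeta+2}{4\zeta+1}\cdot\frac{n\,\omega(\eta)\,\epsilon_n^4}{k},\qquad \sigma_q^2(t)=\sum_{\ell=1}^q\frac{t^{2\ell}}{2\ell}.
$$
We write TV for total variation distance, $\Phi$ for the standard normal distribution function, and $z_{\bar\alpha}=\Phi^{-1}(1-\bar\alpha)$.

**Algorithm 1** (test of order $q\ge1$).

(a) Let $\widehat Y$ maximize the network likelihood $P(A\mid Y=y)$ over $y\in[G]^n$.

(b) On the first $n_0=\lceil n/\log n\rceil$ nodes, compute two minimum distance estimates (Devroye and Lugosi, 2001) over parameter nets of mesh $n^{-\zeta/(2\zeta+1)}$. The first, $P_{\tilde\eta}$, ranges over $\mathcal N$. The second, $\check P$, ranges over $\mathcal N\times\mathcal U(0)$. Put $\tilde\omega=\omega(\tilde\eta)$ and $\tilde t=t_n(\tilde\eta)$, and let $\widetilde W_{iy}$ be $W_y(\tilde\eta)$ at $X_i$.

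(c) On the other $n_1=n-n_0$ nodes, compute
$$
T_0=\frac1{n_1}\sum_i\Big\{\frac{\mathbb I(\widehat Y_i=1)}{\widetilde W_{i1}}-\frac{\mathbb I(\widehat Y_i=0)}{\widetilde W_{i0}}\Big\}\sum_{\nu\le k_0}(\xi_{i\nu}^2-1).
$$
With $\mathbf M_i=\{\mathbb I(\widehat Y_i=1)-\widetilde W_{i1}\}(\xi_{iI}\xi_{iI}^\top-{\rm Id})$, also compute
$$
U_\ell=(n_1\tilde\omega)^{-\ell/2}\sum_{i_1,\ldots,i_\ell\text{ distinct}}{\rm tr}(\mathbf D\mathbf M_{i_1}\cdots\mathbf D\mathbf M_{i_\ell}),\qquad
T_q=\frac1{\sigma_q(\tilde t)}\sum_{\ell=1}^q\frac{\tilde t^{\,\ell}}{2\ell}U_\ell .
$$

(d) Reject if ${\rm TV}(\check P,P_{\tilde\eta})>1/\log n$, or $T_0>\epsilon_n^2/\log n$, or $T_q>z_{\bar\alpha}$.

The first rule in (d) detects large splits, and the second detects low-frequency splits. The third determines the minimax power. Any procedure that recovers $Y$ with probability tending uniformly to one can replace (a), which is the only step using $S$ and $\rho_n$.

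## 5 Asymptotic Analysis

We first state the assumptions, and then treat identifiability, estimation and testing in turn.

**Assumption 1.** $X$ is a centered Gaussian process in $L^2[0,1]$. There is a basis $(\varphi_\nu)_{\nu\ge1}$ of $H^m[0,1]$ such that $\beta=\sum b_\nu\varphi_\nu$ satisfies $\|\beta\|^2=\sum b_\nu^2$ and $J(\beta)=\sum\gamma_\nu b_\nu^2$. Moreover, $\gamma_\nu\sim c_0\nu^{2\zeta}$ with $c_0>0$ and $\zeta>1$.

**Assumption 2.** $S$ is fixed and symmetric, with positive entries and distinct columns. Also $\rho_n\to0$ and $n\rho_n/\log n\to\infty$.

**Assumption 3.** Within each group, the true slopes $\beta_a^0$ are affinely independent, with the convention $\beta_0^0=0$.

**Remark 5.1.** Assumption 1 makes the scores $\xi_{i\nu}$ i.i.d. standard normal, so the curves have no cluster structure. Such diagonalizations are studied by Shang and Cheng (2015), and Brownian motion gives $\zeta=m+1$. Assumption 2 concerns groups only and permits any number of twins. Assumption 3 is generic in a function space. For a pair of twins it says only that their slopes differ.

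Let ${\rm Aut}(S)$ be the set of permutations of $[G]$ that preserve $S$. The following lemma is a version of the strong consistency theorem of Bickel and Chen (2009).

**Lemma 1.** *Under Assumptions 1 and 2, $\widehat Y$ equals $Y$ up to an element of ${\rm Aut}(S)$ with probability tending to one, uniformly over bounded regression parameters.*

Let $F_y=\sum_{a:g^0(a)=y}e^{R_a(\eta^0)}$. Call the model *degenerate* if $K>G$ and every $\log(F_y/F_0)$ is affine in $X$. This means that all groups are split in the same way.

**Theorem 5.2.** *Under Assumptions 1 and 3, the model is identifiable if and only if it is not degenerate.*

In particular, one community without a twin is enough to identify all the others. Assumption 3 cannot simply be dropped. With $x=\exp\int X\beta$, the pairs
$$(F_0,F_1)=(1+x,\ 1+x+x^2)\quad\text{and}\quad(1+x^3,\ 1+x^2+x^4)$$
differ by the factor $1-x+x^2$. They are therefore distinct nondegenerate five-community models with the same law. The example uses the factorization behind Sicherman dice (Gallian and Rusin, 1979), and the proof factors exponential sums in the spirit of Ritt (1927).

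Identifiability has a quantitative form. Define the Hellinger discrepancy
$$\mathsf H^2(\eta)=\min_gE\sum_y\Big\{\sqrt{P_{\eta,g}(y\mid X)}-\sqrt{P^0(y\mid X)}\Big\}^2 .$$

**Proposition 5.3.** *Suppose Assumptions 1 and 3 hold and the model is not degenerate. For each $M$ there is $c>0$ such that, whenever $\|\eta\|\le M$, we have $\mathsf H(\eta)\ge c\,d(\eta,\eta^0)$ if $\eta$ has $K+1$ communities, and $\mathsf H(\eta)\ge c$ if it has fewer.*

**Theorem 5.4.** *Suppose Assumptions 1–3 hold, the model is not degenerate, $\|\eta^0\|\le M$, and $\lambda\asymp n^{1/(2\zeta+1)}$. Then*
$$P(\widehat K=K)\to1\qquad\text{and}\qquad d(\widehat\eta^{VAR},\eta^0)=O_P\big(n^{-\zeta/(2\zeta+1)}\big).$$

This is the rate that Shang et al. (2024) give when all labels are observed. They note that distinct columns are needed to estimate the labels consistently. That remains true, since $Z_i$ stays random given $(Y_i,X_i)$ in a group with twins. Theorem 5.4 shows that the number of communities and their slopes can be learned regardless. Its proof uses the affinity method of Barron and Cover (1991) and Zhang (2006).

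The next theorem describes how similar two twins can be and still be detected.

**Theorem 5.5.** *Suppose Assumptions 1 and 2 hold and ${\rm Aut}(S)$ is trivial, so that the network determines which group is being tested. Let $n^{\zeta/(4\zeta+1)}\epsilon_n$ converge to a positive constant, and put $t=\lim t_n(\eta)$.*

*(1) For fixed $q$, Algorithm 1 has size $\bar\alpha+o(1)$ uniformly on $\mathcal N$. At each $\eta\in\mathcal N$, its power is at least $\Phi(\sigma_q(t)-z_{\bar\alpha})-o(1)$, uniformly on $\mathcal U(\epsilon_n)$.*

*(2) If $\|\eta\|^2+J(\beta)<M^2$, then*
$$
\lim_{n\to\infty}\Pi_n(\eta)=
\begin{cases}
\Phi\Big(\sqrt{-\tfrac12\log(1-t^2)}-z_{\bar\alpha}\Big),&t<1,\\[4pt]
1,&t\ge1.
\end{cases}
$$

Solving $t_n(\eta)=1$ gives the detection boundary.

**Corollary 5.6.** *In Theorem 5.5(2), $\Pi_n(\eta)\to1$ if and only if $\lim\epsilon_n/\epsilon_n^*\ge1$, where*
$$
\epsilon_n^*=\Big\{\frac{(4\zeta+1)\Lambda}{c_0}\Big\}^{\frac1{8\zeta+2}}\Big\{\frac{4\zeta+1}{(4\zeta+2)\,n\,\omega(\eta)}\Big\}^{\frac{\zeta}{4\zeta+1}} .
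$$

The usual rate for testing a slope function with observed responses is $n^{-2\zeta/(4\zeta+1)}$ (Shang and Cheng, 2015). Hiding the twin labels thus leaves the estimation rate unchanged but replaces the testing rate by its square root.

The weights $w_\nu$ solve the extremal problem of Ermakov (1990), whose power curve stays below one at every finite constant. Our curve instead has the form known from spiked random matrices (Onatski et al., 2013; El Alaoui et al., 2020). The reason is that a split adds a rank-one term to $E\mathbf M_i$, as in phase retrieval (Mondelli and Montanari, 2019). The use of cycle statistics with a matching second moment comes from Janson (1995) and Banerjee and Ma (2018).

## 6 Conclusions

The fSBM can reveal more communities than its network contains. Apart from one degenerate configuration, twins with affinely independent slopes are identifiable, the variational likelihood estimates them at the full nonparametric rate, and their detection has a sharp boundary.

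These conclusions rest on the logit form (2.1), since twins are recognized through curvature in the log-odds. Our proofs also use Gaussian curves. Theorem 5.4 concerns a global minimizer over a bounded set. Algorithm 1 assumes a known covariate law, and its pilot estimates are not designed for fast computation. Non-Gaussian curves and finite-sample behavior remain to be studied.

---

# Supplementary Material

Positive constants $c,C$ do not depend on $n$ and may change between lines. We identify a slope with its coefficient sequence and write $\beta\cdot\xi$ for $\int X\beta$. The model then makes sense for all slopes in $\ell^2$. We write $P_0$ for the law under $\theta^0$.

A label vector is *balanced* if each label occurs at least $\kappa n$ times. For bounded parameters all class probabilities are bounded below. Hence, for a small fixed $\kappa$, the labels are unbalanced with probability at most $Ce^{-cn}$.

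The *affinity* of two measures is $\int\sqrt{dP\,dP'}$. For products of Bernoulli laws with means $b_j$ and $b_j'$, it is at most $\exp\{-\frac12\sum_j(\sqrt{b_j}-\sqrt{b_j'})^2\}$.

## S.1 Proof of Lemma 1

For $y,y'\in[G]^n$, let $N(y,y')$ count the pairs $i<j$ with $S_{y_iy_j}\ne S_{y_i'y_j'}$. We claim that, for balanced $y$,
$$N(y,y')\ge cn\min_{\tau\in{\rm Aut}(S)}\#\{i:\tau(y_i')\ne y_i\}.\tag{A1}$$
Let $n_{ab}=\#\{i:y_i'=a,\ y_i=b\}$, and let $\tau(a)$ maximize $n_{ab}$ over $b$. For $b\ne\tau(a)$, choose $l$ with $S_{bl}\ne S_{\tau(a)l}$, and choose $a'$ with $n_{a'l}\ge\kappa n/(G+1)$. The entry $S_{aa'}$ differs from one of these two entries, so $N\ge n_{ab}(n_{a'l}-1)/2$. Hence $N\ge cnD$, where $D=\#\{i:\tau(y_i')\ne y_i\}$.

This proves (A1) if $\tau\in{\rm Aut}(S)$ or $D>\kappa n/2$. Otherwise $\tau$ is a permutation, every $n_{a\tau(a)}$ is at least $\kappa n/2$, and $S_{aa'}\ne S_{\tau(a)\tau(a')}$ for some $a,a'$. Then $N\ge cn^2$, and (A1) holds again.

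Given $Y=y$, the likelihood of $y'$ reaches that of $y$ with probability at most their affinity, which is at most $e^{-c\rho_nN(y,y')}$. By (A1), the error probability is at most
$$Ce^{-cn}+C\{(1+Ge^{-cn\rho_n})^n-1\}\to0.\qquad\blacksquare$$

## S.2 Proofs of Theorem 5.2 and Proposition 5.3

Only finitely many slopes are involved at a time, and on their span $\xi$ is a nondegenerate Gaussian vector. Almost sure analytic identities therefore hold everywhere. Distinct exponentials $e^{\beta\cdot\xi}$ are linearly independent over the field $\mathbb K$ of rational functions on this span.

The slopes generate a free abelian group $\Gamma$ of finite rank. The finite $\mathbb K$-linear combinations of exponentials with exponents in $\Gamma$ form a Laurent polynomial ring. It has unique factorization, and its units are the single terms. Write $F\simeq F'$ if $F/F'$ is a unit.

Let $|F|$ be the number of terms of $F$. Let $\dim F$ be the dimension of its Newton polytope, the convex hull of its exponents. Newton polytopes add under multiplication, so for nonzero $F,H$,
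$$\dim F\le\dim FH\le|FH|-1.\tag{A2}$$
Call $F$ *simplicial* if $\dim F=|F|-1$. Each $F_y$ is simplicial by Assumption 3. We need three facts.

*(i) A simplicial $F$ with $|F|\ge3$ is irreducible.* Divide by one term, and extend the remaining nonzero exponents to a basis of $\mathbb Q\Gamma$. Divide this basis by an integer $N$ so that it generates a lattice containing $\Gamma$. In the larger ring, $F=1+\sum_{j=1}^lb_jx_j^N$ with $l\ge2$ and all $b_j\neq 0$. Eisenstein's criterion in $x_1$ applies, because $1+\sum_{j\ge2}b_jx_j^N$ is nonconstant and square-free.

*(ii) If $F,H$ have positive real coefficients, then $|FH|\ge|F|+|H|-1$.* There is no cancellation, and this is the sumset bound in the totally orderable group $\Gamma$.

*(iii) If two products of two binomials agree up to a unit, their factors agree up to units and order.* Order $\Gamma$, and normalize each binomial as $1+x$, where $x$ is a term with positive exponent. Then $(1+x_1)(1+x_2)=(1+x_1')(1+x_2')$. The top terms give $x_1x_2=x_1'x_2'$, and hence $x_1+x_2=x_1'+x_2'$. The two pairs are therefore the roots of the same quadratic.

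**Proof of Theorem 5.2.** A degenerate model has a representation with $G+1<K+1$ communities, so it is not identifiable.

Now suppose the model is not degenerate, and let $F_y'$ be the sums of a competing representation. The ratio $H=F_y'/F_y$ is nonzero and does not depend on $y$. Moreover,
$$\sum_y|F_y'|\le K+1=\sum_y|F_y|.\tag{A3}$$
It suffices to show that $H$ is a unit, since comparing terms then gives a relabelling.

*Case 1: some $|F_y|\ne2$.* We first show that the $F_y$ have no common nonunit factor. This is clear if one of them is a unit. Otherwise one is irreducible and has dimension at least two. If it divided all the others, they would have dimension at least two and be irreducible by (i). All $F_y$ would then agree up to units, and the model would be degenerate.

The reduced denominator of $H$ divides every $F_y$, so $H$ lies in the ring. By (A2), $|F_y'|\ge|F_y|$. By (A3) equality holds for every $y$, and each $F_y'$ is simplicial. Take $y$ with $|F_y|\ne2$. Then $F_y$ and $HF_y$ are both units or both irreducible, so $H$ is a unit.

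*Case 2: all $|F_y|=2$.* If some $F_y'$ were a unit, then $F_{y'}\simeq F_yF_{y'}'$ for all $y'$. By (ii), every $F_{y'}'$ would be a unit, and the model would be degenerate. So (A3) forces $|F_y'|=2$ for all $y$. Choose $F_y\not\simeq F_{y'}$. Applying (iii) to $F_yF_{y'}'=F_y'F_{y'}$ gives $F_y\simeq F_y'$. $\blacksquare$

**Proof of Proposition 5.3.** We first show that the derivative of $P_{\eta,g^0}$ at $\eta^0$ is injective. Suppose it vanishes in direction $\dot\eta$. Put
$$l_a=R_a(\dot\eta)\in\mathbb K,\qquad \dot F_y=\sum_{a:g^0(a)=y}l_ae^{R_a(\eta^0)}.$$
Then $H=\dot F_y/F_y$ does not depend on $y$.

In Case 1, $H$ lies in the ring as before. The Newton polytope of $HF_y$ is contained in that of $F_y$, which forces $H\in\mathbb K$. Hence all $l_a$ equal $H$.

In Case 2, a group $y=\{a,b\}$ gives $H=l_a+(l_b-l_a)e^{R_b(\eta^0)}/F_y$. The reduced denominator of $H$ is $F_y$ if $l_a\ne l_b$, and a unit otherwise. Since the $F_y$ do not all agree up to units, it must be a unit. Again all $l_a$ equal $H$.

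In both cases $l_0=0$ gives $\dot\eta=0$.

Both $\mathsf H$ and $d$ are invariant under orthogonal maps of $\ell^2$ that fix the true slopes. We may thus assume that all slopes lie in a fixed subspace of dimension $2K$, where $\{\|\eta\|\le M\}$ is compact. The claim for fewer communities now follows from Theorem 5.2 and continuity.

If the other claim fails, there are $\eta_j$ with $\mathsf H(\eta_j)/d(\eta_j,\eta^0)\to0$. Along a subsequence the minimizing $g$ is fixed and $\eta_j$ converges. By Theorem 5.2 the limit is a relabelling of the truth, which we may take to be $(\eta^0,g^0)$. Along a further subsequence, $(\eta_j-\eta^0)/\|\eta_j-\eta^0\|\to\dot\eta\ne0$. Fatou's lemma shows that the derivative in direction $\dot\eta$ vanishes almost surely, a contradiction. $\blacksquare$

## S.3 Proof of Theorem 5.4

Fix $K'\le K_{\max}$, and let $\theta$ have $K'+1$ communities. Let $\mathcal A(\theta)\in(0,1]$ be the affinity between the laws of $(A,X)$ under $\theta$ and $\theta^0$.

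**Step 1: an affinity bound.** We show that, for all $B$ and all $\|\eta\|\le M+1$,
$$\mathcal A(\theta)\le C\exp\{-cn\mathsf H^2(\eta)\}.\tag{A4}$$
Affinity is subadditive in each measure and is at most the geometric mean of the two masses. Discarding unbalanced labels under either law therefore costs $Ce^{-cn}$, which is harmless since $\mathsf H^2\le2$. Let $\kappa_1$ be a small constant.

Suppose first that $\max_{a,b}|B_{ab}/\rho_n-S_{g(a)g(b)}|>\kappa_1$ for every $g$. For balanced $z\in[K']^n$ and $y\in[G]^n$, let $g(a)$ be the most common value of $y_i$ among nodes with $z_i=a$. Then at least $cn^2$ edge probabilities differ by more than $\kappa_1\rho_n$. So $P_B(A\mid z)$ and $P_0(A\mid y)$ have affinity at most $e^{-cn^2\rho_n}$. Summing over the $C^n$ pairs $(z,y)$ proves (A4).

Otherwise, fix a $g$ for which the maximum is at most $\kappa_1$. Under $\theta$, condition on $X$ and $g(Z)=y'$. Under $\theta^0$, condition on $Y=y$, with $y$ balanced. Put $\Xi=\{P_0(A\mid y')/P_0(A\mid y)\}^{1/2}$. By Cauchy–Schwarz, the squared affinity of the two conditional laws of $A$ is at most
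$$E_0(\Xi\mid y)\,E_\theta(\Xi^{-1}\mid y',X).$$
The first factor is at most $e^{-c\rho_nN(y,y')}$. Given $Z$, the second is a product of $N(y,y')$ factors, each at most $1-c\rho_n+C\kappa_1\rho_n\le1$. By (A1) and independence of the nodes,
$$
\mathcal A(\theta)\le Ce^{-cn}+\sum_{\tau\in{\rm Aut}(S)}\Big\{E\sum_{a,b\in[G]}\sqrt{P_{\eta,g}(a\mid X)P^0(b\mid X)}\,e^{-cn\rho_n\mathbb I(\tau(a)\ne b)}\Big\}^n .
$$
Each brace is at most $1-\mathsf H^2(\eta)/2+Ce^{-cn\rho_n}$. Since $ne^{-cn\rho_n}\to0$, (A4) follows.

**Step 2: the objective at the truth.** The conditional law $Q^0$ of $Z$ given $(Y,X)$ is a product measure, and
$$L^0:=L(Q^0,\theta^0)=-\log P_0(A,Y\mid X)+\frac\lambda2J(\beta^0).$$
By Lemma 1, $P\{P_0(Y\mid A,X)<x\}\le(G+1)!\,x+o(1)$. Thus $L^0=-\log P_0(A\mid X)+O_P(\lambda)$.

**Step 3: a uniform lower bound.** Treat each intercept as coordinate $\nu=0$, with $\gamma_0=0$ and $\xi_{i0}=1$. Put $\pi_\nu=1+\lambda\gamma_\nu/2$. Since $n/\lambda\asymp\lambda^{2\zeta}$,
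$$\sum_\nu\frac n{n+\pi_\nu}\le\sum_\nu\log\Big(1+\frac n{\pi_\nu}\Big)\le C\lambda.\tag{A5}$$
Let $\mu_0$ be the law of $\theta'=(B',\eta')$ under which $B'$ is uniform on symmetric probability matrices with entries in $n^{-2}\mathbb Z$, and the $\eta'_{a\nu}$ are independent $N(0,\pi_\nu^{-1})$.

Take any $(Q,\theta)$ with $\|\eta\|\le M$ and finite objective. Choose a grid matrix with $0\le B_{ab}'-(1-n^{-2})B_{ab}\le n^{-2}$. Then $P_{B'}(A\mid z)\ge e^{-1}P_B(A\mid z)$ for all $z$. Let $\mu$ fix this $B'$ and draw independent $\eta'_{a\nu}\sim N(\eta_{a\nu},(n+\pi_\nu)^{-1})$. By (A5),
$$2\,{\rm KL}(\mu\Vert\mu_0)\le\frac\lambda2J(\beta)+C\lambda.\tag{A6}$$

The Hessian of $\log W_a$ in the linear predictors is at least $-{\rm Id}$, and $\eta'-\eta$ has mean zero. Averaging over $\mu$ therefore lowers the complete log-likelihood by at most
$$1+\frac{K'}2\sum_{i,\nu}\frac{\xi_{i\nu}^2}{n+\pi_\nu}=O_P(\lambda).$$
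The log-likelihood dominates its variational bound at $Q$. Together with Step 2, this gives
$$
E_\mu\log\frac{P_{\theta'}(A\mid X)}{P_0(A\mid X)}\ge L^0-L(Q,\theta)+\frac\lambda2J(\beta)-O_P(\lambda).\tag{A7}
$$

The variable $\Omega=\int\{P_{\theta'}(A\mid X)/P_0(A\mid X)\}^{1/2}\mathcal A(\theta')^{-1}d\mu_0$ has mean one. Jensen's inequality gives
$$E_\mu\Big\{\frac12\log\frac{P_{\theta'}(A\mid X)}{P_0(A\mid X)}-\log\mathcal A(\theta')\Big\}\le{\rm KL}(\mu\Vert\mu_0)+\log\Omega.$$
With (A6) and (A7), we obtain
$$-2E_\mu\log\mathcal A(\theta')\le L(Q,\theta)-L^0+O_P(\lambda).$$
None of the $O_P$ terms depends on $(Q,\theta)$.

By (A5), $\|\eta'-\eta\|^2\le C\lambda/n$ with $\mu$-probability at least $1/2$. Also $-\log\mathcal A\ge0$, and $\mathsf H$ is Lipschitz because each $\sqrt{P_{\eta,g}(y\mid X)}$ is Lipschitz in the linear predictors. Hence (A4) yields, uniformly in $(Q,\theta)$,
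$$L(Q,\theta)-L^0\ge cn\mathsf H^2(\eta)-O_P(\lambda).\tag{A8}$$

**Step 4: conclusion.** We have $\widehat L_K\le L^0$. By (A8) and Proposition 5.3, $\widehat L_{K'}-\widehat L_K$ is at least $cn-O_P(\lambda)$ for $K'<K$, and at least $-O_P(\lambda)$ for $K'>K$. Since $\lambda\ll\lambda\log n\ll n$, we get $P(\widehat K=K)\to1$. On that event, the same two results give $n\,d^2(\widehat\eta^{VAR},\eta^0)=O_P(\lambda)$. $\blacksquare$

## S.4 Proof of Theorem 5.5

By Lemma 1 we may replace $\widehat Y$ by $Y$. To prove uniformity, we argue along arbitrary parameter sequences and pass to subsequences. Write $\epsilon=\epsilon_n$, $\omega=\omega(\eta)$, $r=n^{-\zeta/(2\zeta+1)}\log n$ and $s=k_0^{-\zeta}$. Since $\zeta>1$,
$$
k\asymp n^{1/(4\zeta+1)},\qquad n\epsilon^4\asymp k,\qquad s\asymp\epsilon\log^{4\zeta}n,\qquad r\le\epsilon n^{-c},\qquad ks\to0.\tag{A9}
$$
Riemann sums give
$$
\sum_Iw_\nu\sim\frac{2\zeta k}{2\zeta+1},\qquad\sum_Iw_\nu^2\sim\frac{8\zeta^2k}{(2\zeta+1)(4\zeta+1)},\qquad\sum_I\gamma_\nu w_\nu\sim\frac{\gamma_*}{4\zeta+1}\sum_Iw_\nu.\tag{A10}
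$$
In particular, $|I|\sim k$ and $\|\mathbf D\|_{\rm op}\le Ck^{-1/2}$.

Call the coordinates $\nu\le k_0$ *low*. A slope with bounded $J$ has norm $O(s)$ outside them. The function $\omega(\cdot)$ is Lipschitz and bounded below on $\mathcal N$. We also use $\psi_p(0)=\psi_p'(0)=0$, $\psi_p''(0)=p(1-p)$, and boundedness of the first three derivatives of $\psi_p$.

**Step 1: pilot estimates and large splits.** Given $N$ candidate laws and $n_0$ observations from any law $P$, the minimum distance estimate $\widehat P$ satisfies
$${\rm TV}(\widehat P,P)\le3\min_j{\rm TV}(P_j,P)+O_P\big(\sqrt{\log N/n_0}\big)$$
uniformly in $P$ (Devroye and Lugosi, 2001, Theorem 6.3, with Hoeffding's inequality). Our laws are Lipschitz in their parameters. The standard entropy bound for ellipsoids gives nets with $\log N\le Cn^{1/(2\zeta+1)}$. Also ${\rm TV}(P_{\eta,p,u},P_\eta)\le C\|u\|^2$.

On $\mathcal N$ we have ${\rm TV}(P_\eta,P_{\eta'})\ge c\|\eta-\eta'\|$. Indeed, $E|R(\eta-\eta')|\ge c\|\eta-\eta'\|$ by Gaussianity. By Cauchy–Schwarz, at least half of this expectation comes from the event that both predictors lie in a fixed large ball. On that ball, (2.1) has a Lipschitz inverse.

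Consequently, with probability tending to one,
$${\rm TV}(\check P,P_{\eta,p,u})\le r,\qquad\|\tilde\eta-\eta\|\le r+C\|u\|^2.\tag{A11}$$
From now on we condition on a pilot sample satisfying (A11).

Under $H_0$, the first rule in (d) does not reject for large $n$. For fixed $b>0$, the alternatives with $\|u\|\ge b$ and the null laws form compact sets in total variation. They are disjoint because $\psi_p$ is strictly convex. So the first rule rejects if $\|u\|$ stays away from zero, and we may assume $\|u\|\to0$.

**Step 2: low-frequency splits.** Let $f_y=R_y(\eta)+\mathbb I(y=1)\psi_p(\delta\cdot\xi)$ be the true log-odds, and let $P_y=P(Y=y\mid X)$. Put $\Delta_y=f_y-R_y(\tilde\eta)$. Then
$$
\frac{P_1}{\widetilde W_1}-\frac{P_0}{\widetilde W_0}=\frac{e^{\Delta_1}-1}{\sum_y\widetilde W_ye^{\Delta_y}}=\Delta_1+O(|\Delta|^2e^{2|\Delta|}).
$$
The remainder has $L^2$ norm $O(r^2+\|u\|^4)$ and depends on at most $2G+1$ linear forms in $\xi$. The conditional expectation of $\sum_{\nu\le k_0}(\xi_\nu^2-1)$ given these forms has variance at most $2(2G+1)$. Gaussian integration by parts for the term $\Delta_1$ therefore gives
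$$ET_0=(1+o(1))\|u_{\rm low}\|^2+O(r^2+\|u\|^4).$$
All moments of $1/\widetilde W_y$ are bounded, so ${\rm Var}(T_0)=O(k_0/n)=O(\epsilon^4/\log^4n)$.

Thus the second rule has vanishing size, and its power tends to one if $\|u_{\rm low}\|/\|u\|$ stays away from zero. It remains to treat $u=0$ and $\|u_{\rm low}\|=o(\|u\|)$. In both cases $\|u\|=O(s)$.

**Step 3: moments of $\mathbf M_i$.** Write $P_1=\mathsf w(f)$, where $\mathsf w$ is the softmax probability of group 1. Its derivatives are bounded, and $\partial_1\mathsf w=\mathsf w(1-\mathsf w)$. With gradients taken in $\xi_I$, Gaussian integration by parts gives $E\mathbf M_i=E\nabla^2(P_1-\widetilde W_1)$. Here
$$
\nabla^2P_1=\partial_1\mathsf w(f)\,\psi_p''(\delta\cdot\xi)\,\delta_I\delta_I^\top+\sum_{y,y'}\partial_{yy'}\mathsf w(f)\,\nabla f_y\nabla f_{y'}^\top .
$$
The first term has mean $(\omega+O(s))u_Iu_I^\top$. The matrix $\nabla^2\widetilde W_1$ is the sum above with $R(\tilde\eta)$ in place of $f$. Both $f_y-R_y(\tilde\eta)$ and $\nabla f_y-\tilde\beta_{yI}$ are $O(r+s^2)$ in every fixed moment, while $\|\tilde\beta_{yI}\|=O(s)$. Hence, in nuclear norm,
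$$\|E\mathbf M_i-\omega u_Iu_I^\top\|_*\le Cs(r+s^2)\le\epsilon^2n^{-c}.\tag{A12}$$

The conditional second moment of $\mathbb I(Y=1)-\widetilde W_1$ given $X$ is within $O(s)$, in $L^2$, of a function of the low coordinates with mean $\omega+O(s)$. That function is independent of $\xi_I$. Therefore, uniformly in $a,b,a',b'\in I$,
$$
\tilde\omega^{-1}{\rm Cov}\{(\mathbf M_i)_{ab},(\mathbf M_i)_{a'b'}\}=\mathbb I(a=a',b=b')+\mathbb I(a=b',b=a')+O(s).\tag{A13}
$$
Let $\mathbf M_i^\circ=\mathbf M_i-E\mathbf M_i$. The residual is bounded by one, so the entries of $\mathbf M_i^\circ$ have bounded moments. For the same reason, every matrix $\mathbf C$ satisfies
$$E\{{\rm tr}(\mathbf C\mathbf M_i^\circ)\}^2\le2\|\mathbf C\|_F^2.\tag{A14}$$

**Step 4: the signal in $U_\ell$.** Put
$$\mathbf N=\sqrt{n_1/\tilde\omega}\;\mathbf D^{1/2}(E\mathbf M_i)\mathbf D^{1/2},\qquad\vartheta=\omega\sqrt{n_1/\tilde\omega}\;u_I^\top\mathbf Du_I.$$
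By (A9), $\vartheta$ is at most a power of $\log n$. By (A12), $\mathbf N$ is within $O(n^{-c})$ in nuclear norm of a positive semidefinite matrix with rank at most one and trace $\vartheta$.

Expand $U_\ell$ using $\mathbf M_i=\mathbf M_i^\circ+E\mathbf M_i$, and call the fully centered term $U_\ell^\circ$. The deterministic term is $(1+O(1/n))\,{\rm tr}\,\mathbf N^\ell=\vartheta^\ell+o(1)$. Each remaining term is a bounded multiple of
$$n_1^{-j/2}\sum_{i_1,\ldots,i_j\text{ distinct}}{\rm tr}(\mathbf C_1\mathbf M_{i_1}^\circ\cdots\mathbf C_j\mathbf M_{i_j}^\circ),\qquad\mathbf C_l=\mathbf D^{1/2}\mathbf N^{a_l}\mathbf D^{1/2},$$
with $j\ge1$ and some $a_l\ge1$. Summands with different index sets are orthogonal. Applying (A14) to each independent factor bounds the second moment by $C\prod_l\|\mathbf C_l\|_F^2$. Now $\|\mathbf C_l\|_F=1$ if $a_l=0$, and $\|\mathbf C_l\|_F\le Ck^{-1/2}(1+\vartheta)^{a_l}$ otherwise. Hence
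$$U_\ell=U_\ell^\circ+\vartheta^\ell+o_P(1).\tag{A15}$$

Under $H_0$, $\vartheta=0$. Under the remaining alternatives,
$$\sum_Iw_\nu u_\nu^2\ge\|u\|^2-\|u_{\rm low}\|^2-\frac\Lambda{\gamma_*}\ge\Big(\frac{4\zeta}{4\zeta+1}-o(1)\Big)\epsilon^2,$$
and (A10) gives $\vartheta\ge t-o(1)$.

**Step 5: the noise in $U_\ell$.** We show by moments that $U_1^\circ,\ldots,U_q^\circ$ converge to independent $N(0,2\ell)$ variables. Represent a product $\prod_jU_{\ell_j}^\circ$ by disjoint cycles with $V=\sum_j\ell_j$ vertices and $V$ edges in total. A vertex carries a coordinate $\nu\in I$ and the weight $\mathbf D_{\nu\nu}\le Ck^{-1/2}$. An edge carries a sample index $i$ and an entry of $\mathbf M_i^\circ$.

Partition the edges by sample index. A block of size one makes the expectation zero, and the edges in any block belong to different cycles. After normalization and summation over its sample index, a block of size $b\ge3$ contributes $O(n^{1-b/2})=O(n^{-b/6})$. A block of size two contributes (A13). Distinctness of the sample indices adds only a factor $1+O(1/n)$.

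Expand each copy of (A13), and call its two edges *glued* if one of the indicators is chosen. A term with $b$ unglued edges has a factor $O(\chi^b)$, where
$$\chi=\max(n^{-1/6},s^{1/2})=o(k^{-1/2})$$
by (A9). The $V-b$ glued edges touch at least $V-b$ vertices, each of which is identified with a vertex of another cycle. At most $(V+b)/2$ coordinates remain free. The total contribution is thus $O\{(\chi\sqrt k)^b\}$, which vanishes unless $b=0$.

When $b=0$, a class of $j\ge2$ identified vertices contributes ${\rm tr}\,\mathbf D^j$. This equals one for $j=2$ and is $O(k^{-1/2})$ otherwise. All classes have size two exactly when the cycles are matched in pairs of equal length, each pair of length $\ell$ being glued by one of $2\ell$ rotations and reflections. The limits are therefore the claimed Gaussian moments.

With (A15), this shows that $T_q\to N(0,1)$ in distribution under $H_0$. Under the remaining alternatives $\tilde t\to t$, and $T_q$ is an asymptotically standard normal variable plus a shift of at least $\sigma_q(t)-o(1)$. This proves part (1).

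Applying part (1) at levels slightly below $\bar\alpha$ and letting $q\to\infty$ gives the lower bound on $\Pi_n$ in part (2). For $t\ge1$ we have $\sigma_q(t)\to\infty$, so that case is complete.

**Step 6: optimality for $t<1$.** The conditional law of $A$ given $(X,Y)$ is the same under all hypotheses. It therefore suffices to bound the power of tests based on $(X,Y)$.

Let $v_\nu$ be proportional to $(1-\gamma_\nu/\gamma')_+\mathbb I(\nu>k_0)$, with $\sum v_\nu=\epsilon^2$. If $\gamma'/\gamma_*\uparrow1$ slowly enough, the Riemann sums in (A10) give
$$\sum\gamma_\nu v_\nu\le\Lambda,\qquad n\omega\sum v_\nu^2\to t^2.$$
Take $p=1/2$ and $u_\nu=\pm\sqrt{v_\nu}$ with independent fair signs. This prior is supported on $\mathcal U(\epsilon)$, and the split adds $\log\cosh(u\cdot\xi)$ to $R_1$. The mean $\bar\psi=O(\epsilon^2)$ of this term does not depend on the signs.

Let $\eta^*$ be $\eta$ with $\alpha_1$ increased by $\bar\psi$. For large $n$ it belongs to $\mathcal N$. Write $E_*$ for expectation under this null. Put $W=W_1(\eta^*)$ and $x_u=\log\cosh(u\cdot\xi)-\bar\psi$. The likelihood ratio of one observation is $1+\{\mathbb I(Y=1)-W\}a_u$, where
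$$a_u=\frac{e^{x_u}-1}{1+W(e^{x_u}-1)}=\frac12\{(u\cdot\xi)^2-\epsilon^2\}+O(\epsilon^4)$$
in every fixed moment. As in Step 3, $W(1-W)$ is within $O(s)$ in $L^2$ of a function of the low coordinates. For two draws $u,u'$ from the prior, this gives
$$E[W(1-W)a_ua_{u'}]=\frac\omega2(u\cdot u')^2+O(s\epsilon^4),$$
uniformly in the signs. By (A9), $ns\epsilon^4\to0$.

Let $\mathcal L$ be the likelihood ratio of the mixture, and put $\sigma^2=-\frac12\log(1-t^2)$. Then
$$
E_*\mathcal L^2\le(1+o(1))\,E\exp\Big\{\frac{n\omega}2(u\cdot u')^2\Big\}\le(1+o(1))\Big(1-n\omega\sum v_\nu^2\Big)^{-1/2}\to e^{\sigma^2}.
$$
The second inequality follows from $\cosh x\le e^{x^2/2}$ and $e^{x^2/2}=Ee^{x\mathsf Z}$, where $\mathsf Z\sim N(0,1)$.

Write $\sigma_q=\sigma_q(t)$, and let $h(x)=\min\{b,\exp(\sigma_qx-\sigma_q^2/2)\}$ for $b>0$. This function is bounded, continuous and nondecreasing. Steps 4 and 5 apply under $\eta^*$ and uniformly on the support of the prior. They give
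$$\limsup_nE_*\{\mathcal L-h(T_q)\}^2\le e^{\sigma^2}-2Eh(\mathsf Z+\sigma_q)+Eh(\mathsf Z)^2 .$$
As $b\to\infty$, the right side tends to $e^{\sigma^2}-e^{\sigma_q^2}$, which tends to zero as $q\to\infty$. Hence, under $\eta^*$, $\mathcal L$ converges in distribution to $\exp(\sigma\mathsf Z-\sigma^2/2)$. It is uniformly integrable because it is bounded in $L^2$.

For any test $\phi$ of level $\bar\alpha$ and any $x>0$, the average power under the prior satisfies
$$E_*(\phi\mathcal L)\le x\bar\alpha+E_*(\mathcal L-x)_+ .$$
With $x=\exp(\sigma z_{\bar\alpha}-\sigma^2/2)$, the right side converges to $\Phi(\sigma-z_{\bar\alpha})$. This proves part (2). $\blacksquare$
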